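# The Price of the Gap Property in Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online algorithm has *gap* $g$ if it never puts weight on an expert whose cumulative loss exceeds the leader's by more than $g$. The lazy subgradient method has this property and Hedge does not. We ask how much regret the property must cost. For every symmetric set of losses we find the answer up to universal constants: the regret per step is that of the unconstrained problem at the horizon where its minimax regret reaches order $g$. For instance, a class of Littlestone dimension $d$ can be learned using only hypotheses within $g$ mistakes of the empirical optimum, and the optimal regret is then $\Theta(\min\{n,\sqrt{dn}+dn/g\})$. For many experts with losses in $[0,1]$ we also find the leading constant. With $K$ experts and $v=\sqrt{(n/2)\log K}$, the minimax regret is asymptotic to $\max_{j\in\mathbb N}\{\sqrt j\,v-(j-1)g\}$, so the constraint becomes free at $g=(\sqrt2-1)v$. Without symmetry the constraint multiplies the regret by at most $O(1+n/g)$, and this factor can occur.

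## 1. Introduction

This paper is about online learning under a *gap constraint*. At each step the learner may mix experts as it likes, provided that every expert it uses is within $g$ of the current leader. This asks more than that trailing experts receive small weight, since their weight must be exactly zero.

Anderson and Leith (2019) observed that the lazy subgradient method with step size $1/g$ obeys this constraint. They used this to show that the method settles on a clearly best expert and then accumulates no further regret. The constraint can also be a requirement in itself. A service that recommends one of several routes each morning may have to defend each recommendation by the route's record. A poor route is hard to defend, however small the probability with which it was drawn.

The two extremes are familiar. With $g=0$ the learner must follow the leader and can suffer linear regret, while $g=\infty$ is the usual problem. Between them the lazy subgradient method offers one trade-off between gap and regret. We ask for the best trade-off available to any algorithm.

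We show that a gap constraint in effect lets the adversary restart the game at a price of about $g$ per restart.

- For every symmetric set of losses this description is correct up to universal constants (Theorem 7). In particular, the minimax rate is attainable with a gap no larger than the order of the regret.
- For many experts with losses in $[0,1]$ it gives the exact leading constant (Theorem 11).
- Without symmetry it fails. There are problems with $O(\sqrt n)$ minimax regret on which either the gap or the regret must be $\Omega(n^{3/4})$, and this exponent is tight (Theorem 14).

### 1.1 Related Work

Three lines of work are relevant. The first studies particular maps from scores to sparse distributions. Anderson and Leith (2019, 2020) exploit the sparsity of Euclidean projection onto the simplex and other polytopes. Blondel et al. (2020) relate the sparsity and margin of a regularised maximum to the gradients of its regulariser. Epasto et al. (2020) study the best Lipschitz constants of soft-max functions supported on near-maximisers. In light of their work, an upper bound of order $n\log K/g$ for $K$ experts is to be expected. These papers do not give regret lower bounds for arbitrary history-dependent strategies, or treat general sets of losses.

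The second line imposes softer versions of our constraint. Approximate empirical risk minimisation is linked to learnability by Shalev-Shwartz et al. (2010), and in the online setting by Ross and Bagnell (2011). For a randomised learner it bounds the *average* excess empirical loss. The mean-based algorithms of Braverman et al. (2018) give small probability to experts that trail by a small multiple of $n$. Work on proper online classification (Hanneke et al., 2021; Chase and Mehalel, 2026) confines the learner to the hypothesis class, whereas we confine it to the near-optimal part of the class.

The third line determines unconstrained minimax regret, for $K$ experts (Cesa-Bianchi et al., 1997), for general classes (Rakhlin et al., 2010) and for classification (Ben-David et al., 2009; Alon et al., 2021). We use several of its tools. Building a smooth function from extremal martingales is due to Pisier (1975), and underlies the universal regularisers of Srebro et al. (2011) and Gatmiry et al. (2025). We combine this with the envelope construction of Moreau (1965). Section 5 uses minimax duality in the manner of Abernethy et al. (2009). We know of no earlier determination of minimax regret under a gap constraint.

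## 2. Preliminaries

There are $K\ge2$ experts and a known, nonempty, compact set $B\subset\mathbb R^K$ of loss vectors. At step $i$ the learner picks $x_i$ in the simplex $\mathcal S$, then sees $b_i\in B$ and loses $b_i^Tx_i$. For a vector $u$, write $\min u$ and $\max u$ for its extreme coordinates and $\operatorname{sp}(u)=\max u-\min u$ for its spread. With $L_n=\sum_{i\le n}b_i$, the regret is
$$R_n=\sum_{i=1}^n b_i^Tx_i-\min L_n .$$

Given $g\ge0$, expert $k$ is *permitted* at step $i$ if $L_{k,i-1}\le\min L_{i-1}+g$. A strategy *has gap $g$* if $x_i$ is always supported on permitted experts. Let $V_n(g)$ be the least worst-case value of $R_n$ among such strategies, and let $V_n=V_n(\infty)$. Our lower bounds use random losses drawn without reference to the learner, so they also cover randomised strategies. Logarithms are natural.

The lazy subgradient method can be far from optimal.

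**Example 1.** The update $x_i=P_{\mathcal S}(-L_{i-1}/g)$, where $P_{\mathcal S}$ is Euclidean projection, has gap $g$ (Anderson and Leith, 2019). Let $K$ and $n$ be even and $g\ge K/2$. Give unit loss to the first half of the experts at odd steps and to the second half at even steps. At odd steps the experts are tied and the learner loses $1/2$. At even steps each expert in the second half has weight $1/K+1/(2g)$, so the learner loses $1/2+K/(4g)$. Hence $R_n=nK/(8g)$. We will see that the optimal dependence on $K$ is logarithmic.

A *walk* is a process $M_t=\sum_{i\le t}\epsilon_ib_i$, where the $\epsilon_i$ are independent uniform signs and each $b_i\in B$ is a function of $\epsilon_1,\dots,\epsilon_{i-1}$. The sequential Rademacher complexity of $B$ is
$$r_t=\max_{\text{walks}}\mathbb E\max M_t,\qquad r_0=0 .$$
The negative of a walk has the law of a walk, so $r_t$ is also the largest value of $-\mathbb E\min M_t$. The following standard facts are proved in the Appendix.

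**Lemma 2 (Growth).**

1. *For every walk and every fixed set $I$ of $s$ steps, $\mathbb E\max\sum_{i\in I}\epsilon_ib_i\le r_s$.*
2. *The sequence $r_t$ is nondecreasing, and $r_{pt}\ge\sqrt{p/2}\;r_t$ for every integer $p\ge1$.*
3. *If $1\le s\le t$ then $r_s\le2\sqrt{s/t}\;r_t$.*

Adding a multiple of $\mathbf 1=(1,\dots,1)$ to a loss vector does not change the regret, the permitted experts or $r_t$. We call $B$ *symmetric* if $B=-B$ after such shifts. Examples are $[0,1]^K$, norm balls, and the losses of any class of binary classifiers.

For symmetric $B$ we have $r_t\le V_t\le2r_t$. The lower bound holds because every strategy has expected loss zero against a walk. The upper bound, which we use only to interpret our results, is due to Rakhlin et al. (2010).

## 3. Gap Property of the Biased Leader Method

A leader of $L+z$ trails the leader of $L$ by at most $\operatorname{sp}(z)$. We therefore follow the leader after adding a bias $z$, chosen afresh at each step. A penalty on the bias will keep it small and make the resulting actions stable.

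Put $F_0(z)=2\max z-\min z=\max z+\operatorname{sp}(z)$. Call a convex function $F:\mathbb R^K\to\mathbb R$ a *$(\rho,\lambda)$-penalty* if, for all $z\in\mathbb R^K$, $c\in\mathbb R$ and $b\in B$,
$$F(z+c\mathbf 1)=F(z)+c,\qquad F_0(z)\le F(z)\le F_0(z)+\rho,\qquad \frac{F(z+b)+F(z-b)}2\le F(z)+\lambda .$$
The *biased leader method* selects
$$x_i\in\partial\Phi(L_{i-1}),\qquad \Phi(L)=\max_{z}\{\min(L+z)-F(z)\}.\tag{1}$$
The expression in braces is jointly concave in $(L,z)$, so $\Phi$ is concave, and $\partial\Phi$ denotes its set of supergradients.

**Lemma 3 (Biased Leader Gap).** *Update (1) selects points of $\mathcal S$ and has gap $\rho$. If it is used at steps $s+1,\dots,n$, then*
$$R_n-R_s\le\rho+2\lambda(n-s).$$

*Proof.* Since $\min(L+z)\le\min L+\max z$, we have
$$\min(L+z)-F(z)\le\min L-\operatorname{sp}(z).$$
The left side is continuous in $z$, is unchanged by adding constants to $z$, and is at least $\min L-\rho$ at $z=0$. So a maximiser $z$ exists, it has $\operatorname{sp}(z)\le\rho$, and
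$$\min L-\rho\le\Phi(L)\le\min L.\tag{2}$$

Fix such a $z$ and let $x\in\partial\Phi(L)$. For every $u$,
$$\min(L+z+u)-F(z)\le\Phi(L+u)\le\Phi(L)+u^Tx=\min(L+z)-F(z)+u^Tx .$$
Thus $x$ is a supergradient of the function $\min$ at $L+z$. That is, $x$ is a probability vector supported on the leaders of $L+z$. This proves the gap property.

For $b\in B$, evaluate the objective for $\Phi(L\pm b)$ at the bias $z\mp b$. This gives
$$\Phi(L+b)+\Phi(L-b)\ge2\min(L+z)-F(z-b)-F(z+b)\ge2\Phi(L)-2\lambda .$$
Also $\Phi(L-b)\le\Phi(L)-b^Tx$. Therefore $b^Tx\le\Phi(L+b)-\Phi(L)+2\lambda$. Sum over the steps and apply (2) at times $s$ and $n$. ∎

A good penalty exists at every scale, whether or not $B$ is symmetric.

**Lemma 4 (Existence of Penalties).** *For every integer $m\ge1$ there is a $(3r_{m-1},\,3r_m/m)$-penalty.*

*Proof.* Starting from $F_0$, define
$$F_{t+1}(z)=\max_{b\in B}\frac{F_t(z+b)+F_t(z-b)}2 .$$
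By induction, $F_t(z)$ is the maximum of $\mathbb EF_0(z+M_t)$ over walks. It is therefore convex and satisfies $F_t(z+c\mathbf 1)=F_t(z)+c$. Jensen's inequality gives $F_t\ge F_0$. Since $F_0$ is subadditive and $\mathbb EF_0(M_t)\le3r_t$, we also have $F_t\le F_0+3r_t$.

Take $F=\frac1m\sum_{t=0}^{m-1}F_t$. The first two conditions hold with $\rho=3r_{m-1}$. For the third,
$$\frac{F(z+b)+F(z-b)}2\le\frac1m\sum_{t=1}^{m}F_t(z)=F(z)+\frac{F_m(z)-F_0(z)}m\le F(z)+\frac{3r_m}m .\qquad∎$$

**Example 5.** For $B=[0,1]^K$ there is an explicit choice. Let $f(z)=\eta^{-1}\log\sum_ke^{\eta z_k}$. Then $\max z\le f(z)\le\max z+\eta^{-1}\log K$, and Hoeffding's lemma gives $\frac12(f(z+b)+f(z-b))\le f(z)+\eta/8$. So $2f(z)+f(-z)$ is a $(3\eta^{-1}\log K,\,3\eta/8)$-penalty. With $\eta=3\log K/g$, update (1) has gap $g$ and
$$R_n\le g+\frac{9n\log K}{4g}.\tag{3}$$

## 4. Minimax Regret for Symmetric Losses

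### 4.1 A Matching Lower Bound

To exploit a small gap, the adversary plays a hard sequence, cancels it, and begins again. The danger is that the learner recovers its regret during the cancellation. We prevent this by cancelling the steps in random order. The expected loss vector then points directly against the cumulative loss, so it harms the leaders most, and the learner has to stay close to the leaders.

**Lemma 6 (Cycle).** *Suppose $B=-B$ and $g\le3r_m$. There is a random sequence of $2^{12}m$ vectors of $B$ that sums to zero and has the following property. After any history with cumulative loss vector zero, every strategy with gap $g$ has expected loss at least $5r_m$ on the sequence.*

*Proof.* Let $t=2^{11}m$ and choose a walk with $\mathbb E\min M_t=-r_t$. First present its increments $\xi_i=\epsilon_ib_i$. On these the learner's expected loss is zero. Then present $-\xi_1,\dots,-\xi_t$ in an independent, uniformly random order.

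When $s$ increments remain to be cancelled, the cumulative loss is $Y_s=\sum_{i\in I_s}\xi_i$, where $I_s$ is a uniform $s$-element subset independent of the signs. Given the signs and the cancellations so far, the next loss vector has mean $-Y_s/s$. If the learner plays $x$, its expected loss is therefore $-\mathbb E[Y_s^Tx]/s$. We bound this in two ways.

The gap constraint gives $Y_s^Tx\le\min Y_s+g$. Given the signs, $Y_s$ has mean $(s/t)M_t$, so Jensen's inequality gives $\mathbb E\min Y_s\le-(s/t)r_t$. The expected loss is thus at least $r_t/t-g/s$.

Also $Y_s^Tx\le\max Y_s$, and $\mathbb E\max Y_s\le r_s$ by Lemma 2(1). The expected loss is thus at least $-r_s/s$. For $s\le m$ this is at least $-2r_m/\sqrt{sm}$, by Lemma 2(3).

Use the first bound for $s>m$ and the second for $s\le m$. Since $r_t\ge32r_m$ by Lemma 2(2), the total is at least
$$(1-2^{-11})r_t-g\log2^{11}-4r_m\ge(31.98-22.88-4)\,r_m\ge5r_m .\qquad∎$$

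Together, these lemmas determine the price of a gap.

**Theorem 7 (Symmetric Losses).** *Let $B$ be symmetric, $n\ge1$ and $g\ge0$. Let $m$ be the least $t\in\{1,\dots,n\}$ with $3r_t>g$, or $m=n$ if there is none. Then*
$$2^{-12}\,\frac{n\,r_m}{m}\ \le\ V_n(g)\ \le\ 9\,\frac{n\,r_m}{m}.$$
*The upper bound holds for every $B$.*

*Proof.* We have $3r_{m-1}\le g$. So Lemmas 3 and 4 give a strategy with gap $g$ and regret at most $3r_{m-1}+6nr_m/m\le9nr_m/m$.

For the lower bound, shift the losses so that $B=-B$. If $n<2^{12}m$ then $V_n(g)\ge r_n\ge r_m\ge2^{-12}nr_m/m$.

Otherwise $m<n$, so $g<3r_m$. Present $\lfloor n/(2^{12}m)\rfloor\ge n/(2^{13}m)$ independent cycles from Lemma 6. Fill the remaining steps with any walk, which adds nonnegative expected regret. The expected regret is at least $5\cdot2^{-13}nr_m/m$. ∎

### 4.2 Discussion

Since $r_m/m$ is of the same order as $V_m/m$, the theorem says that the regret per step improves as usual until the regret reaches order $g$, and then stops improving. Some consequences are listed below. All entries hold up to constant factors.

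| Losses | $r_t$ | $V_n(g)$ |
|---|---|---|
| Euclidean unit ball | $\sqrt t$ | $\sqrt n+n/(1+g)$ |
| $[0,1]^K$ | $\min\{t,\sqrt{t\log K}\}$ | $\min\{n,\ \sqrt{n\log K}+n\log K/g\}$ |
| Littlestone dimension $d\ge1$ | $\min\{t,\sqrt{dt}\}$ | $\min\{n,\ \sqrt{dn}+dn/g\}$ |
| Symmetric, with rate $t^a$ for $t\le n$ | $t^a$ | $n^a+n(1+g)^{1-1/a}$ |

The first row is the setting of Anderson and Leith (2019). It shows that the lazy subgradient trade-off has the optimal order there. The second row shows that the factor $K$ in Example 1 can be reduced to order $\log K$ and no further.

In the third row the experts form a finite class of binary classifiers, of any size. The learner commits to a distribution over the class before each labelled example arrives, and a mistake costs one. Flipping the label shows that $B$ is symmetric. The bound $r_t\le C\sqrt{dt}$, with $C$ universal, is a theorem of Alon et al. (2021). Following a shattered tree gives $r_t=t/2$ for $t\le d$, and Lemma 2 gives the lower bound for larger $t$. So for $n\ge d$ the optimal regret $O(\sqrt{dn})$ is attainable using only classifiers within $\sqrt{dn}$ mistakes of the empirical risk minimiser. When $n/d\to\infty$, no gap of smaller order suffices.

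### 4.3 Unknown Horizon

The settling property of the lazy subgradient method extends to every set of losses.

**Corollary 8 (Settling).** *For every $B$ there is a strategy that has $R_n\le62r_n$ for all $n$, and at step $t+1$ uses only experts within $3r_t$ of the leader. If one expert leads all others by more than $3r_t$ at every time $t\ge n_0$, then $R_n\le62r_{n_0}$ for all $n$.*

*Proof.* At steps $2^j\le i<2^{j+1}$ use (1) with the penalty of Lemma 4 for $m=2^j$, keeping the true cumulative losses. The gap at step $i$ is at most $3r_{i-1}$. By Lemma 3, each phase adds at most $9r_{2^j}$ to the regret. Lemma 2(3) gives
$$R_n\le18r_n\sum_{2^j\le n}\sqrt{2^j/n}\le62r_n .$$
Under the final hypothesis the strategy follows the leading expert after time $n_0$, so its regret no longer changes. ∎

## 5. Sharp Constants for Many Experts

In this section $B=[0,1]^K$ and $v=\sqrt{(n/2)\log K}$. We fix $\gamma>0$, set $g=\gamma v$, and take limits as $K\to\infty$ and $n/\log K\to\infty$. The unconstrained minimax regret is then asymptotic to $v$.

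Playing $j$ separate games of length $n/j$ would earn the adversary $\sqrt j\,v$. If each restart costs it $g$, the best it can earn, in units of $v$, is
$$U(\gamma)=\max_{j\in\{1,2,\dots\}}\{\sqrt j-(j-1)\gamma\}.$$
We show that restarts are available at this price and that the adversary has nothing better.

**Lemma 9 (Restarts).** $\liminf V_n(g)/v\ge U(\gamma)$.

*Proof.* Fix $j$. Let $w=\lceil4v\rceil=o(n)$ and $p=\lfloor n/j\rfloor-w$. Present $j$ blocks, followed by zero losses. Each block has $p$ steps in which all losses are independent fair bits, and then $w$ *catch-up* steps. In a catch-up step the permitted experts lose $1$ and the others lose $0$.

We may assume $g\ge1$. A catch-up step then adds $1$ both to the learner's loss and to $\min L$, so the regret is unchanged. Each excluded expert moves one unit closer to the leader, and the others keep their distance.

Let $T$ be the vector of losses over the $p$ random steps of a block. By Hoeffding's inequality,
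$$\Pr(\operatorname{sp}(T)>w)\le2Ke^{-w^2/(2p)}\le2K^{-3}.$$
If all experts are permitted at the start of a block and $\operatorname{sp}(T)\le w$, then all are permitted at its end. So, with probability $1-o(1)$, every block starts with all experts permitted.

Put $a=p/2-\mathbb E\min T$. The binomial moderate deviation estimate states that
$$\log\Pr\big(T_k\le p/2-y\sqrt p/2\big)\sim-y^2/2\qquad\text{when }y\to\infty,\ y=o(\sqrt p).$$
Take $y=(1-\delta)\sqrt{2\log K}$ with $\delta\in(0,1)$ fixed. By independence, some expert attains this deviation with probability $1-o(1)$. Also $\mathbb E(\min T-p/2)_+\le\mathbb E|T_1-p/2|\le\sqrt p/2$. Hence $a\ge(1-o(1))v/\sqrt j$.

The learner's expected loss over the random steps of a block is $p/2$, so the first block adds expected regret $a$. Over the random steps of a later block, $\min L$ grows by at most the loss of the initial leader, so the conditional expected regret added is nonnegative. If the block starts with all experts permitted, $\min L$ grows by at most $g+\min T$, so the conditional expected regret added is also at least $a-g$. Thus
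$$\mathbb ER_n\ge a+(1-o(1))(j-1)(a-g)_+\ge\big(\sqrt j-(j-1)\gamma-o(1)\big)v .\qquad∎$$

**Lemma 10 (Chain of Leaders).** $\limsup V_n(g)/v\le U(\gamma)$.

*Proof.* Consider any finitely supported random loss sequence. Let $\bar b_i$ be the conditional mean of $b_i$ given the past, and let $\mu_i$ be its least coordinate among the experts permitted at step $i$. Put
$$Q_t=\sum_{i\le t}\mu_i-\min L_t,\qquad Z_{k,t}=\sum_{i\le t}(\bar b_{k,i}-b_{k,i}).$$
By Lemma 15 in the Appendix, it suffices to bound $\mathbb EQ_n$ uniformly over such sequences.

*Tracing the leaders backwards.* Let $k$ be a leader at time $t\ge1$. If $k$ has never trailed by more than $g$, then $\mu_i\le\bar b_{k,i}$ for all $i\le t$, and so $Q_t\le Z_{k,t}$.

Otherwise let $s<t$ be the last time at which $L_{k,s}-\min L_s>g$, and note that $s\ge1$. Then $\mu_i\le\bar b_{k,i}$ for $s+2\le i\le t$, while $\mu_{s+1}\le\bar b_{k,s+1}+1$. Hence
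$$Q_t-Q_s=\sum_{i=s+1}^t(\mu_i-b_{k,i})-(L_{k,s}-\min L_s)\le Z_{k,t}-Z_{k,s}-(g-1).$$
Start at $t=n$ and repeat. We obtain times $0=t_0<\dots<t_j=n$ and experts $k_1,\dots,k_j$ with
$$Q_n\le\sum_{h=1}^j\big(Z_{k_h,t_h}-Z_{k_h,t_{h-1}}\big)-(j-1)(g-1).\tag{4}$$

*Bounding the increments.* Let $N=\lceil\log K\rceil$, $q=\lceil n/N\rceil$ and $\sigma^2=\frac12\log(KN^3)$. Call $n$ and the multiples of $q$ in $[0,n]$ *grid points*. There are at most $N^2$ pairs of distinct grid points.

Each $Z_k$ is a martingale whose increments have conditional range at most one. The maximal Azuma–Hoeffding inequality gives, for grid points $s'<t'$,
$$\Pr\Big(\max_{s'\le t\le t'}|Z_{k,t}-Z_{k,s'}|>\sigma\sqrt{t'-s'}\Big)\le2e^{-2\sigma^2}.$$
The event $G$ that none of these deviations occurs, for any expert, has probability at least $1-2/N$.

Given any $s<t$, round $s$ down and $t$ up to the grid. On $G$ this gives, for every $k$,
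$$Z_{k,t}-Z_{k,s}\le\sigma\sqrt{t-s+2q}+\sigma\sqrt q\le\sigma\sqrt{t-s}+3\sigma\sqrt q .$$
By (4) and Cauchy–Schwarz, on $G$ we have
$$Q_n\le\sigma\sqrt{jn}+j(3\sigma\sqrt q+1)-(j-1)g .$$
Now $\sigma\sqrt n\sim v$ and $3\sigma\sqrt q+1=o(v)$. So on $G$,
$$Q_n/v\le\sup_{j\in\mathbb N}\{(1+\delta)\sqrt j+\delta j-(j-1)\gamma\}$$
for a deterministic $\delta\to0$. Once $\delta\le\gamma/2$ the supremum is attained in a fixed finite range of $j$. It therefore tends to $U(\gamma)$.

*The exceptional event.* Run the strategy of Example 5 on the same losses. It has gap $g$, so $\mu_i\le\bar b_i^Tx_i$. By (3),
$$Q_n\le\Big(\gamma+\frac9{2\gamma}\Big)v+\sum_{i\le n}(\bar b_i-b_i)^Tx_i .$$
The last sum is a martingale with second moment at most $n/4$. Hence
$$\mathbb E[Q_n\mathbf 1_{G^c}]\le\frac2N\Big(\gamma+\frac9{2\gamma}\Big)v+\frac{\sqrt n}2=o(v).\qquad∎$$

**Theorem 11 (Sharp Trade-Off).** *Let $B=[0,1]^K$ and fix $\gamma>0$. As $K\to\infty$ and $n/\log K\to\infty$,*
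$$\frac{V_n(\gamma v)}{v}\longrightarrow\max_{j\in\{1,2,\dots\}}\{\sqrt j-(j-1)\gamma\}.$$
*The limit equals $1$ if and only if $\gamma\ge\sqrt2-1$.*

*Proof.* Lemmas 9 and 10 give the limit. For $j\ge2$ the $j$th term is at most $1$ exactly when $\gamma\ge1/(\sqrt j+1)$. This condition is strongest at $j=2$. ∎

The trade-off is piecewise linear, with infinitely many pieces. As $\gamma\to0$ we have $vU(\gamma)\sim n\log K/(8g)$, which is the regret in Example 1 with $\log K$ in place of $K$.

The threshold is smaller than Hedge would suggest. With its optimal step size $\sqrt{8\log K/n}$, Hedge gives about half its weight to $K-1$ experts that each trail by $v/2$. Theorem 11 shows that the same leading constant can be attained while ignoring every expert that trails by more than $0.415v$.

## 6. Losses Without Symmetry

Now let $B$ be any compact set of vectors with spread at most one. The upper bound of Theorem 7 still holds, but $r_n$ may be much larger than $V_n$. We first show that a small *average* gap is always compatible with near-optimal regret.

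**Lemma 12 (Average Gap).** *There is a strategy with $R_n\le2V_n$ and $L_{i-1}^Tx_i\le\min L_{i-1}+2V_n$ for all $i\le n$.*

*Proof.* Define $\Psi_0(L)=\min L$ and
$$\Psi_t(L)=\max_{x\in\mathcal S}\min_{b\in B}\{\Psi_{t-1}(L+b)-b^Tx\}.$$
Thus $-\Psi_t(L)$ is the value of the $t$-step game in which the experts start with losses $L$. In particular $\Psi_t(0)=-V_t$. Playing as if $L$ were zero shows that $\Psi_t(L)\ge\min L-V_t$.

By induction the inner minimum is jointly concave in $(L,x)$, so each $\Psi_t$ is concave. The minimum over $B$ therefore equals the minimum over its convex hull $\bar B$.

Let $C=\{sb:s\ge0,\ b\in\bar B\}$. For $L=sb\in C$,
$$\Psi_1(L)\le\max_{x\in\mathcal S}\{(s+1)\min b-b^Tx\}=\Psi_0(L).$$
Since $C+B\subset C$, induction gives $\Psi_t\le\Psi_{t-1}$ on $C$. So the concave function $\Psi=\frac1n\sum_{t=0}^{n-1}\Psi_t$ satisfies
$$\Psi(L)-\Psi(0)\le\min L+V_n\qquad(L\in C).\tag{5}$$

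When the cumulative loss is $L$, play the average $x$ of maximisers in the definitions of $\Psi_1(L),\dots,\Psi_n(L)$. For every $b\in\bar B$,
$$b^Tx\le\frac1n\sum_{t=1}^n\big(\Psi_{t-1}(L+b)-\Psi_t(L)\big)\le\Psi(L+b)-\Psi(L)+\frac{V_n}n.\tag{6}$$
Summing (6) and applying (5) gives $R_n\le2V_n$.

The second claim is trivial at the first step. For $L=L_s$ with $1\le s<n$, apply (6) to $b=L/s\in\bar B$. Concavity along the ray through $L$ gives
$$L^Tx\le s\big(\Psi(L+L/s)-\Psi(L)\big)+V_n\le\Psi(L)-\Psi(0)+V_n .$$
By (5) this is at most $\min L+2V_n$. ∎

This strategy puts weight at most $2V_n/g$ on experts that trail by more than $g$. The next construction shows that this small weight can be indispensable. It has a few experts that lag far behind but insure the learner against losses among the leaders.

**Lemma 13 (Insurance).** *Let $g$ be an integer with $n^{3/4}\le g\le n/4$. There is a finite set $B$ of vectors of spread at most one for which $V_n=O(\sqrt n)$ and $V_n(g)\ge n^{3/2}/(8g)$.*

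*Proof.* Put
$$N=\lfloor n/(2g)\rfloor,\qquad D=Ng,\qquad\alpha=\sqrt n/g,\qquad\pi=4g/n .$$
Then $n/4\le D\le n/2$, $N\le n^{1/4}$, $\alpha\le n^{-1/4}\le1/4$ and $\pi\le1$.

The experts are the leaves of a complete binary tree of depth $D$, together with $N$ *insurers*. A node of depth $h\ge1$ has *level* $\lceil h/g\rceil$, and the root has level $1$. Each level has its own insurer. There are two kinds of loss vector.

- The *premium* gives loss $\pi$ to every insurer and $0$ to every leaf.
- The *claim* at a non-root node $w$ gives loss $0$ to the leaves in the subtree of $w$ and $\alpha$ to the other leaves. It gives $-1/2$ to the insurer of $w$'s level and $0$ to the other insurers.

*Regret with gap $g$.* Present $n-D$ premiums, and then the claims along a uniformly random path from the root to a leaf. That leaf has loss zero throughout. Once the premiums are over, each insurer's cumulative loss stays at least $2g-g/2>g$, so only leaves are permitted during the claims. Any given leaf lies in the subtree of the next node with conditional probability at most $1/2$. The learner's loss on premiums is nonnegative, so its expected regret is at least $\alpha D/2\ge n^{3/2}/(8g)$.

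*Regret without the constraint.* For each set $J$ of at most $N$ steps, define a strategy called a *guide*. It stores a node $u$, initially the root. It puts weight $1-2\alpha$ on the leftmost leaf in the subtree of $u$, and weight $2\alpha$ on the insurer of $u$'s level. After a step in $J$ at which the claim at $w$ appears, it replaces $u$ by $w$.

Fix a loss sequence and a leaf $\ell$. Choose $J$ so that the guide updates exactly when a claim appears on the path to $\ell$ at a higher level than its stored node. The stored node then stays on this path, and $|J|\le N$. Compare the guide with $\ell$ at each step.

- On a premium, the guide loses $2\alpha\pi=8/\sqrt n$ more than $\ell$.
- On a claim off the path, $\ell$ loses $\alpha$ and the guide loses at most $\alpha$.
- A claim on the path at a lower level than $u$ is at an ancestor of $u$, so both lose zero.
- On a claim on the path at the level of $u$, the guide loses at most $(1-2\alpha)\alpha-\alpha\le0$ and $\ell$ loses zero.
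- At a step in $J$, the guide loses at most $\alpha$ more than $\ell$.

So this guide has regret at most $8\sqrt n+\alpha N\le8\sqrt n+1$ against $\ell$.

There are at most $(n+1)^N$ guides, and their losses lie in $[-\alpha,2\alpha]$. Hedge over the guides adds regret at most
$$3\alpha\sqrt{(n/2)N\log(n+1)}=O\big(n^{3/8}\sqrt{\log n}\big).$$
The resulting strategy has regret $O(\sqrt n)$ against every leaf.

Finally, combine this strategy with the $N$ insurers using the subgradient method with step size $1/\sqrt n$. The loss vectors of these $N+1$ options have Euclidean norm at most one, after subtracting $\pi\mathbf 1$ on premiums. This adds $O(\sqrt n)$ regret, so $V_n=O(\sqrt n)$. ∎

**Theorem 14 (General Losses).** *If every vector in $B$ has spread at most one, then for all $g>0$,*
$$V_n(g)\le2\Big(1+\frac ng\Big)V_n .$$
*For integers $n^{3/4}\le g\le n/4$ this is tight up to a universal constant, even among problems with $V_n=O(\sqrt n)$.*

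*Proof.* Take the strategy of Lemma 12 and move all weight from excluded experts to a leader. By Markov's inequality this moves weight at most $2V_n/g$ at each step, so it adds at most $2nV_n/g$ to the regret. Tightness is Lemma 13. ∎

Taking $g=\sqrt{nV_n}$ makes both the gap and the regret at most $4\sqrt{nV_n}$. So whenever sublinear regret is possible, it is possible with a sublinear gap. When $V_n=O(\sqrt n)$ both are $O(n^{3/4})$, and Lemma 13 with $g=\lceil n^{3/4}\rceil$ shows that this cannot be improved in general.

## 7. Summary and Conclusions

The gap property is not special to Euclidean projection. For every symmetric set of losses, a biased leader method attains the optimal trade-off between gap and regret up to universal constants. For many experts the constraint costs nothing to leading order once the gap reaches $\sqrt2-1$ times the minimax regret. Without symmetry, a learner may need a little weight on experts that are far behind.

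Our results concern regret and not running time. The penalty of Lemma 4 is defined by dynamic programming, and the sharp bound of Lemma 10 comes from duality. We leave open whether a simple update attains the constant in Theorem 11, and whether Theorem 14 remains tight for all $\sqrt n\le g<n^{3/4}$.

## Appendix

The arguments in this appendix are standard and are included for completeness.

*Proof of Lemma 2.* For (1), condition on the signs outside $I$. What remains is a walk of length $s$.

For (2), Jensen's inequality shows that extending a walk cannot decrease $\mathbb E\max M_t$. For the lower bound we use the blocking argument of Ben-David et al. (2009). Take a walk attaining $r_t$ and replace its $i$th step by $p$ steps with the same vector $b_i$. Let $T_i$ be the sum of the signs in block $i$. Let $\epsilon_i'$ be the sign of $T_i$, using the first sign of the block to break ties. Choose the vectors $b_i$ as the original walk would on seeing $\epsilon_1',\epsilon_2',\dots$.

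The $\epsilon_i'$ are independent uniform signs, and $\mathbb E[T_i\mid\epsilon']=\epsilon_i'\,\mathbb E|T_1|$. Khintchine's inequality (Szarek, 1976) gives $\mathbb E|T_1|\ge\sqrt{p/2}$. By Jensen's inequality,
$$r_{pt}\ge\mathbb E\max\sum_iT_ib_i\ge\mathbb E|T_1|\cdot\mathbb E\max\sum_i\epsilon_i'b_i\ge\sqrt{p/2}\;r_t .$$

For (3), take $p=\lfloor t/s\rfloor\ge t/(2s)$. Then (2) gives $r_t\ge r_{ps}\ge\frac12\sqrt{t/s}\;r_s$. ∎

**Lemma 15 (Duality).** *With $Q_n$ as in Lemma 10, $V_n(g)\le\sup\mathbb EQ_n$, where the supremum is over finitely supported random sequences in $B$.*

*Proof.* Put $W_n(L)=-\min L$ and
$$W_{i-1}(L)=\min_x\sup_{b\in B}\{b^Tx+W_i(L+b)\},$$
where $x$ ranges over distributions on the experts permitted at $L$. Backward induction gives $V_n(g)=W_0(0)$.

Replace $b$ by a finitely supported distribution $P$ on $B$. The payoff is then affine in each of $x$ and $P$, and is continuous in $x$, which ranges over a compact convex set. Under these conditions the minimax theorem (Fan, 1953) allows the minimum and supremum to be exchanged, giving
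$$W_{i-1}(L)=\sup_P\Big\{\min_{k\text{ permitted}}\mathbb E_Pb_k+\mathbb E_PW_i(L+b)\Big\}.$$
At each step draw the loss from a $P$ within $\delta/n$ of this supremum. The resulting sequence has $\mathbb EQ_n\ge V_n(g)-\delta$, and $\delta>0$ is arbitrary. ∎
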